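# Tight Framelet Recovery of Missing Data in Nearly Linear Time for Arbitrary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Framelet methods fill in missing pixels by minimizing a balanced or weighted $\ell_1$ functional of the framelet coefficients. Their known convergence rates depend on the image size, the mask, the thresholds or the initial guess. In this paper, we give a deterministic algorithm that minimizes these functionals to within a factor $1+\epsilon$ in $O(n(\log n)^C\epsilon^{-2})$ real arithmetic operations, where $n$ is the number of pixels. The bound is uniform over all masks, all data and the overall size of the thresholds. It holds in any fixed dimension for spline framelets of any fixed order, with periodic or Neumann boundary conditions, when the thresholds decrease across levels no faster than the vanishing moments allow. It also holds for periodic total variation of any fixed order. The proof uses redundancy: a smooth partition of unity on a tree of overlapping boxes reduces the recovery problem, up to logarithmic factors, to a problem on that tree. We apply the result to inpainting and impulse noise removal.

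## 1 Introduction

Let $\Omega$ be a grid of $n=N^d$ pixels, and suppose that an image is known only through its values $g$ on a subset $\Lambda$, called the mask. Inpainting asks for the values on $\Omega\setminus\Lambda$, and so does the second phase of impulse noise removal. Given a tight frame $\mathcal A$ and thresholds $u$, the framelet approach [5] iterates

$$f^{k+1}=P_\Lambda g+(I-P_\Lambda)\mathcal A^*\mathcal D_u\mathcal Af^k, \tag{1.1}$$

where $P_\Lambda$ keeps the pixels in $\Lambda$ and $\mathcal D_u$ is soft thresholding. The thresholded coefficients converge to a minimizer of the balanced functional

$$E(\alpha)=\tfrac12\|P_\Lambda(g-\mathcal A^*\alpha)\|_2^2+\tfrac12\|(I-\mathcal A\mathcal A^*)\alpha\|_2^2+\|\mathrm{diag}(u)\alpha\|_1 . \tag{1.2}$$

Cai, Chan, Shen and Shen [4] raised the question of the rate of convergence. By freezing the low-pass coefficients, they obtained a contraction. However, their convergence factor tends to one as $N$ grows, and the limit solves a constrained problem that depends on the initial guess. For (1.2) itself, accelerated proximal gradient methods [19] have error $O(\|\alpha^0-\alpha^*\|_2^2/k^2)$, and error bounds give linear rates governed by Hoffman constants [3, 9]. Neither gives a number of steps that is uniform in the mask and the thresholds. In fact (1.1) can be very slow. With the thresholds of [4], of size $2^{1-k}T$ at level $k$, and a single observed pixel, the mean of the iterate moves by only $O(T/n)$ per step.

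Better bounds are known for related problems. Anisotropic first order total variation is dual to a network flow, which can be computed in nearly or almost linear time [20, 16, 10]. We know of no such reduction for higher order differences. For one-level $\ell_1$ models in two dimensions, the interior point method of [11] reaches high accuracy in about $n^{3/2}$ operations. Fefferman, Israel and Luli [12] interpolate arbitrary scattered data in nearly linear time, with Sobolev norm optimal up to a constant factor. They require an integrability exponent $p>d$, which excludes $\ell_1$ models.

In this paper, we show that the original functional (1.2) can be minimized to relative accuracy $\epsilon$ in $O(n(\log n)^C\epsilon^{-2})$ operations, for every mask and all data. We assume that the thresholds within a level are comparable, and that the ratio of the thresholds of consecutive levels lies in $[2^{-r},1]$, where $r$ is the number of vanishing moments. The thresholds of [4] satisfy this. The same bound holds for the analysis model [6] and for total variation of every order. To our knowledge, no nearly linear bound for arbitrary masks was known for (1.2) or for total variation of order $r\ge2$ in dimension $d\ge2$.

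The main new step is Theorem 4.3, which compares the recovery problem with a problem on a tree. It plays the part that Räcke's trees [17] play for flows. Trees of overlapping boxes carrying partitions of unity were used in [21, 2]. What we add is a placement of the overlaps that keeps their multiplicity polylogarithmic, and the resulting equivalence of norms for all masks. Links between Sobolev extension and weighted trees are studied in [7, 15]. The other steps adapt known ideas. We pass convex sets of bounded dimension through a hierarchy as in [13], and prune them as in [1]. We then turn a rough dual solver into an accurate primal one, following Sherman [20] and Zuzic [23].

The paper is organized as follows. Section 2 describes the framelet systems and constructs the tree. Section 3 states the main theorem and the algorithms, which are analyzed in Section 4. Section 5 gives the applications, and Section 6 concludes.

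## 2 Tight Frames and Trees

Let $N\ge2$, $\Omega=\mathbb Z_N^d$ and $J=\lceil\log_2 3N\rceil$. An image is an $N$-periodic function $f$ on $\mathbb Z^d$, and $\bar f$ is its mean. We write $\Delta^\gamma$ for forward differences and $\nabla^rf=\sum_{|\gamma|=r}|\Delta^\gamma f|$.

Constants $C$ depend only on $d$, the filters, and the number $\kappa$ in (3.3). The notation $a\lesssim b$ means $a\le J^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. *Nearly linear time* means $nJ^C$ operations, where real arithmetic, comparisons, integer parts and elementary functions have unit cost.

### 2.1 Framelet systems

Fix an integer $r\ge1$ and real, finitely supported filters $h_0,\dots,h_q$ on $\mathbb Z^d$ such that

$$h_0\ge0,\qquad \widehat h_0(0)=1,\qquad \widehat h_0\ne0\ \text{ on }[-\pi/2,\pi/2]^d, \tag{2.1}$$

$$C^{-1}|\omega|^{2r}\le\sum_{i=1}^q|\widehat h_i(\omega)|^2\le C|\omega|^{2r}\quad\text{on }[-\pi,\pi]^d. \tag{2.2}$$

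Section 5 verifies these conditions for the spline tight framelets. Let $1\le L\le1+\log_2N$. For $1\le k\le L$ and $1\le i\le q$, define

$$\widehat w_{k,i}(\omega)=\widehat h_i(2^{k-1}\omega)\prod_{l=0}^{k-2}\widehat h_0(2^l\omega),\qquad \mathcal H_kf=(w_{k,i}*f)_{i=1}^q .$$

Then $W=(\mathcal H_1,\dots,\mathcal H_L)$ is the high-pass part of the undecimated transform. The next lemma is a Littlewood–Paley construction of the standard kind [14]. Put $k(j)=\min(j,L)$.

**Lemma 2.1** *(a) We have $\|w_{k,i}\|_1\le C$. Moreover, $w_{k,i}=\sum_{|\gamma|=r}\Delta^\gamma w_{k,i,\gamma}$ with $\|w_{k,i,\gamma}\|_1\le C2^{rk}$.*

*(b) There are real kernels $v_{j,i}$, $1\le j\le J$, with*
$$\|v_{j,i}\|_1+2^{rj}\|\nabla^rv_{j,i}\|_1\le C2^{r(j-k(j))},$$
*such that the operators $V_jb=\sum_iv_{j,i}*b_{k(j),i}$ and $V=\sum_jV_j$ satisfy $VWf=f-\bar f$. The operators $W$, $V$ and their adjoints can be applied in nearly linear time.*

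**Proof:** (a) The first bound follows from $\|h_0\|_1=1$. By (2.2), $\widehat h_i$ is a Laurent polynomial in $z=(e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_d})$ that vanishes to order $r$ at $(1,\dots,1)$. It is therefore a combination of the $(z-1)^\gamma$, $|\gamma|=r$, with Laurent polynomial coefficients. Now use $z_l^M-1=(z_l-1)(1+\dots+z_l^{M-1})$ with $M=2^{k-1}$.

(b) Take a smooth even function $\Theta$ that equals $1$ for $|\omega|_\infty\le\pi/2$ and $0$ for $|\omega|_\infty\ge\pi$. On $[-\pi,\pi]^d$ set $\Theta_1=1-\Theta(2\,\cdot)$ and $\Theta_j=\Theta(2^{j-1}\cdot)-\Theta(2^j\cdot)$ for $j\ge2$, and extend periodically. The sum $\sum_{j\le J}\Theta_j$ is $0$ at the origin and $1$ at all other frequencies of $\Omega$. With $k=k(j)$, define

$$\widehat v_{j,i}=\Theta_j\,\overline{\widehat w_{k,i}}\Big/\sum_{i'}|\widehat w_{k,i'}|^2 .$$

On the support of $\Theta_j$ we have $\pi2^{-j-1}\le|\omega|_\infty\le\pi2^{1-j}$. Condition (2.1) gives $|\widehat h_0(\xi)|\ge e^{-C|\xi|}$ on $[-\pi/2,\pi/2]^d$, so the low-pass product in $\widehat w_{k,i}$ is bounded below on this support. By (2.2), the denominator is at least $C^{-1}4^{-r(j-k)}$ there. Thus $v_{j,i}$ is well defined, and $VWf=f-\bar f$.

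Since $\widehat h_i$ vanishes to order $r$, on the same set we have $|\partial^\beta\widehat w_{k,i}|\le C2^{-r(j-k)}2^{j|\beta|}$ for $|\beta|\le d+1$. Hence $|\partial^\beta\widehat v_{j,i}|\le C2^{r(j-k)}2^{j|\beta|}$, and integration by parts yields

$$|v_{j,i}(x)|\le C2^{r(j-k)}2^{-jd}(1+2^{-j}|x|)^{-d-1}.$$

The same argument applies to $2^{rj}(z-1)^\gamma\widehat v_{j,i}$ for $|\gamma|=r$. Summing over $x$ proves the bound. All the operators are applied by the fast Fourier transform. □

### 2.2 A partition of unity on a tree

**Lemma 2.2** *In nearly linear time one can construct a complete $2^d$-ary tree $\mathcal T$ of open boxes in $\mathbb R^d$, with its root at level $J$ and its leaves at level $0$, for which there are smooth functions $\chi_Q\ge0$ such that:*

1. *Each box contains its children. The sides of a box of level $j$ have lengths in $[2^{j-1},2^j]$.*
2. *Each point lies in at most $(J+1)^d$ boxes of any one level.*
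3. *$\chi_Q$ vanishes outside $Q$. If $Q$ is not a leaf, then $\chi_Q$ is the sum of the functions of its children. The $N\mathbb Z^d$-translates of the function of the root sum to $1$.*
4. *If $Q$ has level $j$ and $|\beta|\le r$, then $|\partial^\beta\chi_Q|\le(CJ^22^{-j})^{|\beta|}$.*

**Proof:** It suffices to treat $d=1$, since we may then take products of intervals of equal level. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The root is $(0,\frac342^J)\supset(0,2N)$, with the function $\sigma(x/N)-\sigma(x/N-1)$.

Put $\delta_j=2^j/(8J(J+1))$. We show by downward induction that each point lies in at most $J-j+1$ intervals $I$ of level $j$, and that

$$\big|\,2^{-j}|I|-\tfrac34\big|\le\frac{J-j}{4J}.$$

Let $j\ge1$, and process the intervals of level $j$ one at a time. For $I=(a,b)$ with midpoint $o$, consider the first $J$ cells $(z,z+\delta_j)$ with $z\in\delta_j\mathbb Z$ and $z\ge o$. They lie within distance $2^j/(8J)$ of $o$. If another interval of level $j$ has already chosen one of them, its midpoint is within $2^j/(8J)$ of $o$, so it contains $o$. There are at most $J-1$ such intervals. Hence one of the cells is free, and $I$ chooses it.

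The children of $I$ are $(a,z+\delta_j)$ and $(z,b)$, with the functions

$$\chi_I(x)\Big(1-\sigma\Big(\frac{x-z}{\delta_j}\Big)\Big)\qquad\text{and}\qquad\chi_I(x)\,\sigma\Big(\frac{x-z}{\delta_j}\Big).$$

Their lengths differ from $|I|/2$ by at most $2^{j-1}/(4J)$. A point of $I$ lies in both children only if it lies in the chosen cell. The cells chosen at one level are disjoint, so the multiplicity at any point increases by at most one. This completes the induction and proves 1–3.

Finally, $\chi_I$ is a product of factors with values in $[0,1]$. By the Leibniz rule, its derivative of order $s\le r$ is at most $(C/N+C\sum_{i>j}\delta_i^{-1})^s$ in absolute value. This proves 4. □

The tree has $O(n)$ nodes. We write $Q\preceq R$ if $R$ is $Q$ or an ancestor of $Q$. The center of $Q$ is $o_Q$ and its level is $j(Q)$. A leaf contains at most one integer point, which we denote by $x_Q$.

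## 3 Algorithms for Recovering Missing Data

We first state the model and the main theorem, and then describe the algorithms.

For $0<u\le\infty$ and $0\le\mu<\infty$ with $(u,\mu)\ne(\infty,0)$, let

$$H_{u,\mu}(t)=\max_{|y|\le u}\Big(yt-\frac\mu2y^2\Big)=\min_{\xi+\zeta=t}\Big(u|\xi|+\frac{\zeta^2}{2\mu}\Big), \tag{3.1}$$

where $\xi=0$ if $u=\infty$, and $\zeta=0$ if $\mu=0$. This family consists of the Huber functions and the multiples of $|t|$ and $t^2$. It is closed under multiplication by positive numbers and under dilation. For $\lambda\ge1$,

$$H_{u,\mu}(\lambda t)\le\lambda^2H_{u,\mu}(t),\qquad H_{u,\mu}\le H_{\lambda u,\mu}\le\lambda H_{u,\mu}. \tag{3.2}$$

Partition the entries of $Wf$ into groups $(Wf)_i$, each having at most $q$ entries from a single level. Singletons give the usual models, and larger groups give the isotropic ones. We assume that there are $T_1,\dots,T_L\in(0,\infty)$ such that the thresholds $u_i$ satisfy

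$$T_k\le u_i\le\kappa T_k\ \text{ for groups of level }k,\qquad 2^{-r}T_k\le T_{k+1}\le T_k\ \text{ for }k<L. \tag{3.3}$$

With $|\cdot|$ denoting the Euclidean norm, the functional to be minimized is

$$F(f)=\sum_iH_{u_i,\mu}\big(|(Wf)_i|\big)+\sum_{x\in\Lambda}\psi\big(f(x)-g(x)\big). \tag{3.4}$$

Here $\mu\ge0$. The fidelity $\psi$ is either a function of the form (3.1), or the constraint $f=g$ on $\Lambda$, that is, $\psi(0)=0$ and $\psi=\infty$ elsewhere.

**Theorem 3.1** *Fix $d$, $\kappa$, and filters satisfying (2.1) and (2.2). There are a constant $C$ and a deterministic algorithm with the following property. Given $N\ge2$, $L\le1+\log_2N$, a nonempty mask $\Lambda$, data $g$, thresholds satisfying (3.3), $\mu$ and $\psi$ as above, and $0<\epsilon\le1$, it returns an image $f$ with*
$$F(f)\le(1+\epsilon)\min F$$
*in at most $nJ^C\epsilon^{-2}$ operations.*

The constrained case reduces to the other. Replace the constraint by $\psi(t)=u'|t|$, where $u'$ is a Lipschitz constant of the first sum in (3.4) with respect to $\|f\|_1$; by Lemma 2.1(a), $u'=CLT_1$ will do. Overwriting $f$ by $g$ on $\Lambda$ does not increase the new functional, and makes it equal to the old one. So from now on $\psi$ has the form (3.1).

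Let $Bf=(Wf,f|_\Lambda)$. Regard each pixel of $\Lambda$ as one more group, and let $K$ be the total number of groups. Then

$$F(f)=\Phi\big((0,g)-Bf\big),\qquad \Phi(\alpha)=\sum_{i=1}^KH_{u_i,\mu_i}(|\alpha_i|).$$

We use the Luxemburg norm of $\Phi$, its dual norm, and the distance to the range of $B$:

$$\|\alpha\|=\inf\{\lambda>0:\Phi(\alpha/\lambda)\le1\},\qquad\|y\|^*=\max_{\|\alpha\|\le1}\langle y,\alpha\rangle,\qquad\operatorname{dist}(e)=\min_f\|e-Bf\|.$$

If $\|\alpha\|\le3$, $p\in\partial\Phi(\alpha)$ and $\|v\|\le1$, then (3.2) gives $\langle p,v\rangle\le\Phi(\alpha+v)\le16$. Therefore

$$\|p\|^*\le16,\quad\text{and $\Phi$ is $16$-Lipschitz on }\{\|\alpha\|\le3\}. \tag{3.5}$$

The algorithm needs the following dual solver, which is constructed in Section 4.

**Proposition 3.2** *There is $A=J^C$ such that, for any $e$, one can compute in nearly linear time a vector $Y(e)$ with*
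$$B^*Y(e)=0,\qquad\|Y(e)\|^*\le A,\qquad\langle Y(e),e\rangle\ge\operatorname{dist}(e).$$

Let $\mathcal X_0=\{\zeta:\sum_i|\zeta_i|^2/(2\mu_i)\le1\}$. For $1\le i\le K$, let $\mathcal X_i$ be the set of vectors $\xi$ supported on group $i$ with $u_i|\xi_i|\le1$. Each of these sets lies in $\{\|\alpha\|\le1\}$. Each becomes a Euclidean unit ball, possibly of dimension zero, after a diagonal change of coordinates.

**Algorithm 1 (Inner Iteration)** *Given $e$ and $0<\theta\le1$, set $G=16+17A$ and $M=\lceil G^2(2+\sqrt{2\ln K})^2\theta^{-2}\rceil$. Start from $v_i^1=0\in\mathcal X_i$ for $0\le i\le K$, and $\pi_i^1=1/K$ for $1\le i\le K$. For $k=1,\dots,M$:*

1. *Set $\alpha^k=v_0^k+\sum_{i\ge1}\pi_i^kv_i^k$, and choose $p^k\in\partial\Phi(\alpha^k)+17\,Y(\alpha^k-e)$.*
2. *Obtain $v_i^{k+1}$ from $v_i^k$ by a projected gradient step for $\langle p^k,\cdot\rangle$, with step size $1/(G\sqrt M)$, in the coordinates in which $\mathcal X_i$ is a unit ball.*
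3. *Let $\pi^{k+1}$ be the probability vector proportional to $\pi_i^k\exp\big(-G^{-1}\sqrt{(2\ln K)/M}\,\langle p^k,v_i^k\rangle\big)$.*

*Return $\mathcal I(e,\theta)=M^{-1}\sum_k\alpha^k$.*

To pass from coefficients to an image, fix $x_0\in\Lambda$. The two *rough solutions* for $e=(b,a)$ are

$$f_1=Vb-(Vb)(x_0)+a(x_0),\qquad f_2=(I-P_\Lambda)f_1+P_\Lambda a .$$

In the next algorithm, $S\le CJ$ is the integer given by Lemma 4.6.

**Algorithm 2 (Missing Data Recovery)** *Set $e=(0,g)$ and $\theta=\epsilon/162$.*

1. *Let $F_0$ be the smaller value of $F$ at the rough solutions for $e$. If $F_0=0$, return that solution.*
2. *For each $\tau\in\{F_0,F_0/2,\dots,2^{-S}F_0\}$, do the following with $\Phi/\tau$ in place of $\Phi$:*
   - *(a) Set $\alpha_0=\mathcal I(e,\theta)$ and $e_1=e-\alpha_0$.*
   - *(b) For $l=1,\dots,S$, set $\rho_l=2^{1-l}\theta$, $\alpha_l=\rho_l\,\mathcal I(e_l/\rho_l,1/2)$ and $e_{l+1}=e_l-\alpha_l$.*
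   - *(c) Record the two rough solutions for $e_{S+1}$.*
3. *Return the recorded image with the least value of $F$.*

## 4 Analysis of Algorithms 1 and 2

The analysis has three parts. We first show that the recovery problem is equivalent to a problem on $\mathcal T$. We then solve the dual of that problem approximately, which proves Proposition 3.2. Finally we derive the convergence rate and Theorem 3.1.

### 4.1 Redundancy and reduction to the tree

Put $\phi_k=H_{T_k,\mu}$ for $1\le k\le L$, $\phi_0=\phi_1$, and $\phi_j(t)=\phi_L(2^{-r(j-L)}t)$ for $L<j\le J$. Since $H_{u,\mu}(2^{-r}t)=H_{2^{-r}u,\,4^r\mu}(t)$, condition (3.3) gives

$$\phi_j(2^{-r}t)\le\phi_{j+1}(t)\le\phi_j(t).$$

For a vector $v$ of any length, let $\|v\|_{(j)}$ and $\|v\|_\psi$ be the Luxemburg norms of $\sum_i\phi_j(v_i)$ and $\sum_i\psi(v_i)$. Then

$$\|v\|_{(k)}\le2^{r\max(j-k,0)}\|v\|_{(j)},\qquad\text{with equality if }j\ge1\text{ and }k=k(j). \tag{4.1}$$

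These norms are monotone in the absolute values of the entries. On images they are translation invariant, so $\|w*v\|_{(j)}\le\|w\|_1\|v\|_{(j)}$. By convexity, if one penalty is at most $\lambda\ge1$ times another, the same is true of their Luxemburg norms. Thus (3.2) and (3.3) imply

$$\|(b,a)\|\approx\sum_{k=1}^L\|b_k\|_{(k)}+\|a\|_\psi. \tag{4.2}$$

We abbreviate $\|(b,0)\|$ to $\|b\|$. For an image $v$, set $[v]_j=\|v\|_{(j)}+2^{rj}\|\nabla^rv\|_{(j)}$.

**Lemma 4.1** *We have $\|Wv\|\lesssim[v]_j$ for $0\le j\le J$, and $[V_jb]_j\lesssim\|b\|$ for $1\le j\le J$. In particular, $\|WVb\|\lesssim\|b\|$.*

**Proof:** We use Lemma 2.1(a) and (4.1). If $k\ge j$, then $\|\mathcal H_kv\|_{(k)}\le C\|v\|_{(k)}\le C\|v\|_{(j)}$. If $k<j$, then

$$\|\mathcal H_kv\|_{(k)}\le C2^{rk}\|\nabla^rv\|_{(k)}\le C2^{rj}\|\nabla^rv\|_{(j)}.$$

By Lemma 2.1(b), $[V_jb]_j\le C2^{r(j-k(j))}\|b_{k(j)}\|_{(j)}=C\|b_{k(j)}\|_{(k(j))}$. Now apply (4.2). □

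Let $\Pi$ be the space of polynomials of total degree less than $r$, and let $D=\dim\Pi$. For a box $Q$ of level $j$, let $|P|_Q$ be the $\ell_1$ norm of the coefficients of $P\in\Pi$ in the basis $((x-o_Q)/2^j)^\beta$, $|\beta|<r$. Define

$$Q^+=\{x\in\mathbb Z^d:|x-o_Q|_\infty\le2r2^j\},\qquad\operatorname{osc}_Q(v)=\min_{P\in\Pi}\operatorname{avg}_{Q^+}|v-P|.$$

The set $Q^+$ has between $2^{jd}$ and $C2^{jd}$ points, and $Q^+\subset R^+$ if $Q\preceq R$. Moreover,

$$\text{the sets $Q^+$ of one level cover each pixel at most $CJ^d$ times,} \tag{4.3}$$

counting all representatives modulo $N$. Indeed, for one integer point this follows from Lemma 2.2 by comparing volumes, and all the sets lie in a cube of side $CN$.

**Lemma 4.2** *If $Q$ has level $j$, then $|P|_Q\le C\operatorname{avg}_{Q^+}|P|$ and $\operatorname{osc}_Q(v)\le C2^{rj}\operatorname{avg}_{Q^+}\nabla^rv$.*

**Proof:** The set $Q^+$ contains $2^{jd}$ disjoint translates of $2^j\{0,\dots,r-1\}^d$. By Lagrange interpolation, $|P|_Q$ is at most $C$ times the sum of $|P|$ over any one of them. Averaging gives the first inequality.

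For the second, let $Q_\gamma=\{x\in Q^+:x+\gamma\in Q^+\}$. Choose the coefficients of $P$, in order of decreasing degree, so that $\Delta^\gamma(v-P)$ has mean zero on $Q_\gamma$ for all $|\gamma|<r$. Joining pairs of points by axis-parallel paths gives the first order Poincaré inequality

$$\sum_{Q_\gamma}|\Delta^\gamma(v-P)|\le C2^j\sum_{\gamma'}\sum_{Q_{\gamma'}}|\Delta^{\gamma'}(v-P)|,$$

where $\gamma'-\gamma$ runs over the coordinate unit vectors. Apply it $r$ times. □

Let $\mathcal O$ be the set of leaves that contain an integer point $x_Q$ whose class modulo $N$ lies in $\Lambda$. For $P=(P_Q)_{Q\in\mathcal T}$ with $P_Q\in\Pi$, and $\rho\in\mathbb R^{\mathcal O}$, put

$$\Psi(P,\rho)=\sum_{Q\in\mathcal T}2^{j(Q)d}\phi_{j(Q)}(|P_Q|_Q)+\sum_{Q\in\mathcal O}\psi(\rho_Q).$$

Let $\|P\|_{(j)}$ be the Luxemburg norm of the level $j$ part of the first sum. The Luxemburg norm of $\Psi$ satisfies $\|(P,\rho)\|_\Psi\approx\sum_j\|P\|_{(j)}+\|\rho\|_\psi$.

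For $a\in\mathbb R^\Lambda$, let $\|a\|_{\mathcal T}$ be the minimum of $\|(P,\rho)\|_\Psi$ over all $P$, $\rho$ and $c\in\mathbb R$ with

$$a(x_Q)=c+\sum_{R\succeq Q}P_R(x_Q)+\rho_Q\qquad\text{for all }Q\in\mathcal O. \tag{4.4}$$

Each equation involves a single branch of the tree. Nothing is required of neighboring boxes.

**Theorem 4.3** *For every nonempty mask $\Lambda$ and every $a\in\mathbb R^\Lambda$, we have $\|a\|_{\mathcal T}\approx\operatorname{dist}((0,a))$.*

**Proof:** Suppose first that (4.4) holds. Define

$$f_j(x)=\sum_{x'\equiv x}\ \sum_{j(Q)=j}\chi_Q(x')P_Q(x'),\qquad f=c+\sum_{j=0}^Jf_j,$$

where the congruence is modulo $N$. By Lemma 2.2, the function $|\chi_QP_Q|+2^{rj}\nabla^r(\chi_QP_Q)$ on $\mathbb Z^d$ vanishes outside $Q^+$ and is at most $CJ^{2r}|P_Q|_Q$. By (4.3), at most $CJ^d$ of these functions contribute at any pixel. Convexity of $\phi_j$ and the bound $|Q^+|\le C2^{jd}$ then give $[f_j]_j\lesssim\|P\|_{(j)}$. Hence $\|Wf\|\lesssim\sum_j\|P\|_{(j)}$ by Lemma 4.1.

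Next, $\chi_R$ is the sum of $\chi_Q$ over the leaves $Q\preceq R$. Thus, for $x\in\Lambda$, the weights $\chi_Q(x_Q)$ with $Q\in\mathcal O$ and $x_Q\equiv x$ sum to one, and

$$f(x)=\sum_{x_Q\equiv x}\chi_Q(x_Q)\Big(c+\sum_{R\succeq Q}P_R(x_Q)\Big)=a(x)-\sum_{x_Q\equiv x}\chi_Q(x_Q)\rho_Q .$$

By convexity, $\|a-f|_\Lambda\|_\psi\le\|\rho\|_\psi$. This proves $\operatorname{dist}((0,a))\lesssim\|a\|_{\mathcal T}$.

Conversely, let $f$ be any image, and let $X_Q\in\Pi$ attain $\operatorname{osc}_Q(f)$. For $Q\in\mathcal O$, add a constant to $X_Q$ so that $X_Q(x_Q)=f(x_Q)$. Since $|Q^+|\le C$ for a leaf, we still have $\operatorname{avg}_{Q^+}|f-X_Q|\le C\operatorname{osc}_Q(f)$.

Let $Q'$ be the parent of $Q$, and set $P_Q=X_Q-X_{Q'}$. At the root, set $Q'=Q$ and $P_Q=X_Q-\bar f$. Then (4.4) holds with $c=\bar f$ and $\rho_Q=a(x_Q)-f(x_Q)$. By (4.3), $\|\rho\|_\psi\lesssim\|a-f|_\Lambda\|_\psi$.

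Lemma 4.2 and the inclusion $Q^+\subset Q'^+$ give $|P_Q|_Q\le C\operatorname{osc}_{Q'}(f)$ below the root, and $|P_Q|_Q\le C\operatorname{avg}_{Q^+}|f-\bar f|$ at the root. Write $f-\bar f=\sum_{i=1}^Jv_i$ with $v_i=V_iWf$. The oscillation is a seminorm that vanishes on constants. Applying Lemma 4.2 to the terms with $i>j$, we obtain, for every box of level $j$,

$$|P_Q|_Q\le C\operatorname{avg}_{Q'^+}\Big(\sum_{i\le j}|v_i|+2^{rj}\sum_{i>j}\nabla^rv_i\Big).$$

Jensen's inequality and (4.3), followed by (4.1) and Lemma 4.1, now yield

$$\|P\|_{(j)}\lesssim\sum_{i\le j}\|v_i\|_{(j)}+2^{rj}\sum_{i>j}\|\nabla^rv_i\|_{(j)}\le\sum_{i=1}^J[v_i]_i\lesssim\|Wf\|.$$

Summing over $j$ and minimizing over $f$ proves $\|a\|_{\mathcal T}\lesssim\operatorname{dist}((0,a))$. □

The proof shows what the redundancy of the system $\{\chi_QP\}$ provides. Disjoint dyadic boxes also form a tree, but their indicators have $\|\nabla^r1_Q\|_1$ of order $2^{j(d-1)}$, whereas the argument needs order $2^{j(d-r)}$. Higher order B-splines are smooth, but each has several parents in the refinement equation. Overlapping boxes give both smoothness and a unique parent.

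### 4.2 Minimization on the tree

**Lemma 4.4** *Given $a\in\mathbb R^\Lambda$, one can compute in nearly linear time a vector $\tilde y\in\mathbb R^\Lambda$ with zero sum such that*
$$\langle\tilde y,a\rangle\ge\tfrac1{17}\|a\|_{\mathcal T},\qquad\langle\tilde y,a'\rangle\le2\|a'\|_{\mathcal T}\quad\text{for all }a'\in\mathbb R^\Lambda.$$

**Proof:** *The dual problem.* For $y\in\mathbb R^{\mathcal O}$ and a box $R$ of level $j$, define

$$m_R(y)=\Big(\sum_{Q\preceq R}y_Q\big((x_Q-o_R)/2^j\big)^\beta\Big)_{|\beta|<r},\qquad z_R(y)=\Big(m_R(y),\sum_{Q\preceq R}y_Qa(x_Q)\Big),$$

where the sums run over $Q\in\mathcal O$. Let $\Gamma_R(m)=2^{jd}\phi_j^*(2^{-jd}|m|_\infty)$, the star denoting the convex conjugate, and set

$$\operatorname{cost}_R(y)=\sum_{R'\preceq R}\Gamma_{R'}(m_{R'}(y))+\sum_{Q\in\mathcal O,\ Q\preceq R}\psi^*(y_Q).$$

We omit the subscript at the root. The cost is even and convex in $y$. Recall that $H_{u,\mu}^*(y)$ equals $\mu y^2/2$ for $|y|\le u$ and is infinite otherwise. Hence each sublevel set of $\Gamma_R$ is an explicit cube in $\mathbb R^D$.

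The adjoint of the linear map $(P,\rho)\mapsto\big(\sum_{R\succeq Q}P_R(x_Q)+\rho_Q\big)_Q$ sends $y$ to $((m_R(y))_R,y)$, and the value of $\Psi^*$ at this point is $\operatorname{cost}(y)$. The set $\{\Psi^*\le1\}$ contains the unit ball of the norm dual to $\|\cdot\|_\Psi$, and by Young's inequality it lies in twice that ball. Duality for the quotient seminorm $\|\cdot\|_{\mathcal T}$ therefore gives, for every $a'$,

$$\|a'\|_{\mathcal T}\le\max\Big\{\sum_Qy_Qa'(x_Q):\ \sum_Qy_Q=0,\ \operatorname{cost}(y)\le1\Big\}\le2\|a'\|_{\mathcal T}. \tag{4.5}$$

*The sweep.* Put $\eta=1/(J+1)$ and $\delta=1/|\mathcal T|$. A *budget* is a number $\delta(1+\eta)^i\le6$ with $i=0,1,\dots$. There are $O(J^2)$ budgets. For each box $R$ and budget $t$, we compute a finite symmetric set $Z_R(t)\subset\mathbb R^{D+1}$ containing $0$. With each point $z$ we store a *witness*: a vector $y$ on the leaves below $R$ with $z_R(y)=z$ and $\operatorname{cost}_R(y)\le t$.

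At a leaf, $\{z_R(y):\operatorname{cost}_R(y)\le t\}$ is an explicit segment, possibly a point. We store its endpoints and $0$.

At any other box, $z_R=\sum_{R'}U_{R'}z_{R'}$, where $R'$ runs over the children and the matrix $U_{R'}$ changes the polynomial basis. For each choice of budgets with $t_0+\sum_{R'}t_{R'}\le t$, form the polytope

$$\Big(\sum_{R'}U_{R'}\operatorname{conv}Z_{R'}(t_{R'})\Big)\cap\{(m,s):\Gamma_R(m)\le t_0\}. \tag{4.6}$$

The first set is the convex hull of the sums of stored points. The second imposes $2D$ linear inequalities on the convex weights. Every extreme choice of weights has at most $2D+1$ nonzero entries, so these choices can be enumerated in time polynomial in the number of stored points. This gives a list of points whose convex hull is (4.6). Combining the witnesses of the children with the same weights gives witnesses of cost at most $t$.

Merge the lists over all choices of budgets, and prune the result as follows. Select from it a basis of its span with maximal volume. By Cramer's rule, all listed points have coordinates in $[-1,1]$ in this basis. Keep the basis and one point from each occupied coordinate cell of side $\eta/(D+1)$. Add their negatives and $0$, and call the result $Z_R(t)$. Every listed point differs from a kept point by a combination of basis vectors whose coefficients have $\ell_1$ norm at most $\eta$. Hence every polytope (4.6) lies in $(1+\eta)\operatorname{conv}Z_R(t)$.

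Since $|Z_R(t)|\le CJ^{D+1}$, the work at $R$, including the witnesses, is at most $J^C$ times the number of leaves below $R$. So the sweep takes nearly linear time.

*Accuracy.* Let $n_R$ be the number of nodes in the subtree of $R$, and let $j=j(R)$. We claim that whenever $\operatorname{cost}_R(y)\le1$, there is a budget $t$ with

$$t\le(1+\eta)^{j+1}\big(\operatorname{cost}_R(y)+\delta n_R\big),\qquad z_R(y)\in(1+\eta)^j\operatorname{conv}Z_R(t). \tag{4.7}$$

Since $(1+\eta)^{J+1}<2.8$ and $\delta n_R\le1$, the bound on $t$ is less than $6$. Thus all the roundings below stay within the set of budgets.

At a leaf, round the cost up to a budget. At any other box, take the budgets $t_{R'}$ given by induction, and round $\Gamma_R(m_R(y))$ up to a budget $t_0$. Then $(1+\eta)^{1-j}z_R(y)$ belongs to (4.6), and

$$t_0+\sum_{R'}t_{R'}\le(1+\eta)^j\big(\operatorname{cost}_R(y)+\delta n_R\big).$$

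Rounding this sum up to a budget $t$, and then pruning, proves (4.7).

At the root, maximize the last coordinate over all budgets $t$ and all points of $\operatorname{conv}Z_R(t)$ whose moment of order zero vanishes. The same enumeration does this. By (4.5) and (4.7), we obtain $y$ with zero sum, cost at most $6$, and $\sum_Qy_Qa(x_Q)\ge\|a\|_{\mathcal T}/2.8$. By convexity, $y/6$ is feasible in (4.5). The vector $\tilde y(x)=\frac16\sum_{x_Q\equiv x}y_Q$ has the required properties. □

**Proof of Proposition 3.2:** For $e=(b,a)$, define the linear maps

$$M_1e=(b-WVb,\,0),\qquad M_2e=a-(Vb)|_\Lambda .$$

Then $e-BVb=M_1e+(0,M_2e)$. By Theorem 4.3, there is $A_0=J^C$ with

$$\operatorname{dist}(e)\le\|M_1e\|+A_0\|M_2e\|_{\mathcal T}. \tag{4.8}$$

For every $e'$, the same identity, Lemma 4.1 and Theorem 4.3 give

$$\|M_1e'\|\lesssim\|e'\|,\qquad\|M_2e'\|_{\mathcal T}\lesssim\operatorname{dist}(e')+\|M_1e'\|\lesssim\|e'\|. \tag{4.9}$$

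Let $v=M_1e$. If $v=0$, put $p=0$. Otherwise, find $\lambda\in[\|v\|/2,\|v\|]$ as follows. Start from the largest norm of a single group of $v$, which is explicit and lies in $[\|v\|/K,\|v\|]$, and double $\lambda$ while $\Phi(v/(2\lambda))\ge1$. Take $p\in\partial\Phi(v/\lambda)$. Then $\|p\|^*\le16$ by (3.5), and convexity gives $\langle p,v\rangle\ge\lambda\Phi(v/\lambda)\ge\|v\|$.

Let $\tilde y$ be the vector of Lemma 4.4 for the data $M_2e$, and set

$$Y(e)=M_1^*p+17A_0M_2^*\tilde y .$$

This takes nearly linear time. We have $\langle Y(e),e\rangle\ge\operatorname{dist}(e)$ by (4.8), and $\|Y(e)\|^*\lesssim1$ by (4.9). Finally, $M_1Bf=0$, and $M_2Bf$ is the constant $\bar f$. Since $\tilde y$ has zero sum, $B^*Y(e)=0$. □

### 4.3 Convergence

We use two published regret bounds. Both hold for arbitrary sequences of $M$ losses.

- On a Euclidean unit ball, consider linear losses with gradients of length at most $G$. Projected gradient descent from $0$ with step size $1/(G\sqrt M)$ has total loss at most $G\sqrt M$ above that of any fixed point [22].
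- Consider $K$ experts with losses in $[-G,G]$. Exponential weights with rate $G^{-1}\sqrt{(2\ln K)/M}$ have total weighted loss at most $G\sqrt{2M\ln K}$ above that of any expert [8, Theorem 2.2].

**Lemma 4.5** *Suppose that $\operatorname{dist}(e)\le1$, and let $\Phi_e=\min_f\Phi(e-Bf)$. Then $\alpha=\mathcal I(e,\theta)$ satisfies*
$$\|\alpha\|\le2,\qquad\Phi(\alpha)\le\Phi_e+\theta,\qquad\operatorname{dist}(e-\alpha)\le\theta .$$

**Proof:** By construction $\|\alpha^k\|\le2$. So $\|\alpha\|\le2$, and $\|p^k\|^*\le G$ by (3.5). Let $\alpha^*=e-Bf^*$ attain $\Phi_e$. Since $\Phi_e\le1$, (3.1) shows that $\alpha^*$ is the sum of a point of $\mathcal X_0$ and a convex combination of points of $\mathcal X_1,\dots,\mathcal X_K$. Apply the first regret bound on each $\mathcal X_i$, and the second to the experts $v_1^k,\dots,v_K^k$. We obtain

$$\sum_{k=1}^M\langle p^k,\alpha^k-\alpha^*\rangle\le G\sqrt M\big(2+\sqrt{2\ln K}\big)\le M\theta .$$

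On the other hand, convexity and Proposition 3.2 give

$$\langle p^k,\alpha^k-\alpha^*\rangle\ge\Phi(\alpha^k)-\Phi_e+17\operatorname{dist}(\alpha^k-e).$$

Averaging, we find that $\rho=\operatorname{dist}(\alpha-e)$ satisfies

$$\Phi(\alpha)+17\rho\le\Phi_e+\theta. \tag{4.10}$$

In particular $\rho\le1$. There is a vector $v$ with $\|v\|=\rho$ such that $\alpha+v$ has the form $e-Bf$. By (3.5), $\Phi_e\le\Phi(\alpha+v)\le\Phi(\alpha)+16\rho$. Together with (4.10), this gives $\rho\le\theta$. □

**Lemma 4.6** *There is an integer $S\le CJ$, depending only on $N$ and the fixed parameters, with the following property. For any $e$ and any image $f$, one of the rough solutions $f'$ for $e$ satisfies*
$$\Phi(e-Bf')\le2^S\Phi(e-Bf)\qquad\text{and}\qquad\|e-Bf'\|\le2^S\|e-Bf\|.$$

**Proof:** Write $e=(b,a)$, $s_1=\|b-Wf\|_\infty$ and $s_2=\|a-f|_\Lambda\|_\infty$. By Lemma 2.1, $V$ and $W$ have norms at most $N^C$ on $\ell_\infty$. The difference $f_1-f$ equals $V(b-Wf)$ plus a constant, and its absolute value at $x_0$ is at most $s_2$. Hence

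$$\|b-Wf_1\|_\infty\le N^Cs_1,\qquad\|a-f_1|_\Lambda\|_\infty\le N^C(s_1+s_2),\qquad\|b-Wf_2\|_\infty\le N^C(s_1+s_2).$$

Also $f_2=a$ on $\Lambda$. Take $f'=f_1$ if $s_1\le s_2$, and $f'=f_2$ otherwise. The two blocks of $e-Bf'$ are then bounded entrywise by $N^Cs_1$ and $N^Cs_2$, respectively.

By (3.2) and (3.3), the penalties of any two framelet groups are within a factor $N^C$ of each other. All pixels have the same penalty, and $K\le N^C$. Using (3.2) once more, we get $\Phi(\lambda(e-Bf'))\le N^C\Phi(\lambda(e-Bf))$ for every $\lambda>0$. Both assertions follow. □

**Proof of Theorem 3.1:** Let $F^*=\min F$. We may assume $F_0>0$. By Lemma 4.6, $2^{-S}F_0\le F^*\le F_0$. Thus one of the values of $\tau$ in Algorithm 2 satisfies $\tau/2\le F^*\le\tau$. Division by $\tau$ preserves (3.3) and the form of the penalties, so we may assume $\tau=1$. Then $\operatorname{dist}(e)\le1$.

Lemma 4.5 gives $\|\alpha_0\|\le2$, $\Phi(\alpha_0)\le F^*+\theta$ and $\operatorname{dist}(e_1)\le\rho_1$. If $\operatorname{dist}(e_l)\le\rho_l$, it also gives $\|\alpha_l\|\le2\rho_l$ and $\operatorname{dist}(e_{l+1})\le\rho_l/2$. Hence $\operatorname{dist}(e_{S+1})\le2^{-S}\theta$. By Lemma 4.6, one recorded image $f$ has $\|e_{S+1}-Bf\|\le\theta$. For this image,

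$$\|e-Bf-\alpha_0\|\le\sum_{l=1}^S\|\alpha_l\|+\theta\le5\theta\le1 .$$

By (3.5),

$$F(f)\le\Phi(\alpha_0)+80\theta\le F^*+81\theta=F^*+\epsilon/2\le(1+\epsilon)F^* .$$

Algorithm 2 calls Algorithm 1 at most $(S+1)^2$ times. Each call makes at most $J^C\epsilon^{-2}$ steps, and each step takes nearly linear time. □

## 5 Framelet-based Inpainting and Impulse Noise Removal

We now return to (1.2). The univariate spline tight framelet filters of order $2m$ [18] satisfy

$$|\widehat h_l(\omega)|^2=\binom{2m}{l}\sin^{2l}(\omega/2)\cos^{2(2m-l)}(\omega/2),\qquad0\le l\le2m,$$

with $\widehat h_0(\omega)=\cos^{2m}(\omega/2)$. Their tensor products are indexed by $\nu\in\{0,\dots,2m\}^d$. Let $\mathcal A$ be the resulting undecimated tight frame with $L\le1+\log_2N$ levels, under periodic or Neumann boundary conditions.

Fix $1\le r\le2m$ and positive numbers $\kappa_\nu$. For $T>0$ and $0\le s\le r$, give band $\nu$ of level $k$ the threshold

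$$\kappa_\nu\,2^{-s(k-1)}T\quad\text{if }\nu_1+\dots+\nu_d\ge r, \tag{5.1}$$

and give all other coefficients the threshold zero. The choice in [4] is $d=m=2$ and $r=s=1$.

**Corollary 5.1** *With the thresholds (5.1), for every nonempty $\Lambda$, every $g$ and $0<\epsilon\le1$, each of the following can be minimized to within a factor $1+\epsilon$ in $O(n(\log n)^C\epsilon^{-2})$ operations:*

1. *the balanced functional (1.2);*
2. *the analysis functional $\|\mathrm{diag}(u)\mathcal Af\|_1$, subject to $f=g$ on $\Lambda$;*
3. *the functional $\|\mathrm{diag}(u)\mathcal Af\|_1+\lambda\sum_{x\in\Lambda}|f(x)-g(x)|^p$, for $p\in\{1,2\}$ and $\lambda>0$.*

*The constants depend only on $d$, $m$ and the $\kappa_\nu$.*

**Proof:** Consider first periodic boundary conditions. Condition (2.1) is clear. The sum of $|\widehat h_\nu(\omega)|^2$ over the bands in (5.1) is the probability of at least $r$ successes in $2md$ independent trials, of which $2m$ have success probability $\sin^2(\omega_l/2)$ for each $l$. It lies between $\max_l\sin^{2r}(\omega_l/2)$ and $\binom{2md}{r}$ times this number. So (2.2) holds for these bands, and (5.1) implies (3.3). Items 2 and 3 are now Theorem 3.1 with $\mu=0$.

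For item 1, the identity $\mathcal A^*\mathcal A=I$ gives

$$\|\mathcal Af-\alpha\|_2^2=\|f-\mathcal A^*\alpha\|_2^2+\|(I-\mathcal A\mathcal A^*)\alpha\|_2^2 .$$

Consider $\frac12\|\mathcal Af-\alpha\|_2^2+\|\mathrm{diag}(u)\alpha\|_1$ subject to $f=g$ on $\Lambda$. Minimizing over $f$ gives $E(\alpha)$. Minimizing over $\alpha$ gives the constrained functional (3.4) with $\mu=1$, and the minimizer is $\mathcal D_u\mathcal Af$. Thus $\min E=\min F$ and $E(\mathcal D_u\mathcal Af)\le F(f)$, so Theorem 3.1 applies.

Under Neumann conditions, the filters act on the even extension of the image, which has period $2N$. Extend $\Lambda$ and $g$ in the same way. Every filter is symmetric or antisymmetric in each variable. Hence the periodic functional is invariant under the reflections, and on even images it equals $2^d$ times the Neumann functional. Averaging the computed image over the reflections makes it even and, by convexity, does not increase its value. □

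In two-phase impulse noise removal, the mask is produced by a detector and depends on both the image and the noise. Corollary 5.1 bounds the cost of the second phase for every detector and every noise level, provided that at least one pixel is kept. Item 3 with $p=1$ is the model that allows for undetected outliers.

Finally, take $L=1$, let $h_0$ be the unit impulse, and let $h_1,\dots,h_q$ be the differences $\Delta^\gamma$ with $|\gamma|=r$. These satisfy (2.1) and (2.2), so Theorem 3.1 gives the following.

**Corollary 5.2** *Fix $d,r\ge1$. On $\mathbb Z_N^d$, the isotropic total variation of order $r$,*
$$\sum_x\Big(\sum_{|\gamma|=r}|\Delta^\gamma f(x)|^2\Big)^{1/2},$$
*can be minimized subject to $f=g$ on any nonempty mask, to within a factor $1+\epsilon$ with $0<\epsilon\le1$, in $O(n(\log n)^C\epsilon^{-2})$ operations. The same holds for the anisotropic version $\sum_x\nabla^rf(x)$, and with either fidelity of Corollary 5.1(3) in place of the constraint.*

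## 6 Conclusion

We have shown that, under the threshold condition (3.3), the balanced and analysis models for missing data recovery can be solved to any fixed relative accuracy in nearly linear time, whatever the mask. The reason is that a redundant partition of unity makes these models equivalent, up to logarithmic factors, to a problem on a tree.

The result is a complexity bound in exact arithmetic for a new algorithm, not a rate for the iteration (1.1). It controls the value of the functional rather than the distance to a minimizer, which need not be unique. The exponent of the logarithm is large, and we have not tested the algorithm numerically. Reducing this exponent and improving the dependence on $\epsilon$ remain open.
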